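\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\DNF}{\textsf{DNF}}
\newcommand{\CNF}{\textsf{CNF}}
\newcommand{\PAC}{\textsf{PAC}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Agnostic DNF learning and depth-3 circuits:\\ separating quantum statistical queries from membership queries}
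\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arunachalam, Dutt, Gheorghiu and de Oliveira showed that uniform quantum examples match the membership-query algorithms then known for agnostically learning DNFs and for PAC learning depth-$3$ circuits. Gheorghiu has since given faster query algorithms, leaving open whether quantum examples can keep up. We prove unconditionally that they cannot for \emph{statistical} learners, which see their input only through approximate expectation values. For concepts of size $s$ and a small constant $a>0$, we allow $2^{s^a}$ adaptively chosen observables, each acting jointly on $s^a$ copies. In this model we show the following.
\begin{enumerate}
\item Agnostically learning $s$-term DNFs, or their phase states, to a small error $\eps\ge 1/s$ requires inverse precision $s^{\Omega(\sqrt{\log(1/\eps)})}$. This is superpolynomial at $\eps=1/\log s$, where membership queries give polynomial time.
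\item Learning size-$s$ depth-$3$ circuits requires inverse precision $s^{\Omega(\log s\cdot\log\log\log s/\log\log s)}$, whereas membership queries give time $s^{O(\log s/\log\log s)}$.
\item The square root is tight for DNFs whose terms lie within $k$ known sets of $w$ variables each. For fixed $k$, small fixed error and deterministic labels, we give an agnostic learner running in time $\poly(n)\,2^{O(w\sqrt k)}$, and a matching statistical lower bound for large $k$.
\end{enumerate}
The lower bounds come from phase states that are built from a few random tables, yet look random at a precision far below the inverse size of the tables. We do not prove a lower bound for unrestricted quantum algorithms.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Examples versus queries.}
Under the uniform distribution, quantum examples have often been able to replace membership queries. Bshouty and Jackson~\cite{BJ95} showed this for learning \DNF s. Arunachalam, Dutt, Gheorghiu and de Oliveira~\cite{ADGO25} extended the correspondence to two harder problems. For $\eps\ge1/s$, and ignoring $\poly(n)$ factors, they agnostically learn phase states of $s$-term \DNF s in time $s^{O(\log(1/\eps)\log\log s)}$ and learn size-$s$ depth-$3$ circuits in time $s^{O(\log s\log\log s)}$. Both bounds equalled the best ones known with queries.

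Gheorghiu~\cite{Ghe27} has now improved the query bounds to $s^{O(1+\log(1/\eps)/\log\log s)}$ and $s^{O(\log s/\log\log s)}$. His algorithms query a grid of correlated points, and he leaves open whether independent examples allow the same improvements.
\begin{quote}\centering
\emph{Can the algorithms of~\cite{ADGO25} be improved to match membership queries again?}
\end{quote}

\paragraph{Statistical learners.}
A negative answer needs an assumption or a restricted model, because polynomially many examples already determine a good hypothesis. The usual route through pseudorandom functions is closed here, since any bound obtained that way also holds against queries.

We therefore use quantum statistical queries~\cite{Kea98,AGY20}, in their multi-copy form~\cite{Nie23}. The learner names an observable on $m$ copies of the input and receives its expectation up to a tolerance $\tau$. Answering a general query of this kind takes about $1/\tau^2$ repetitions, so $1/\tau$ plays the role of the sample complexity. The two primitives of~\cite{ADGO25}, finding heavy parities and estimating overlaps, are available with $m=1$~\cite{AGY20}. Larger $m$ allows Bell sampling and other joint measurements.

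\subsection{Main results}

In this subsection $a>0$ is a small absolute constant. A \emph{statistical learner} may make $2^{s^a}$ queries, each on $s^a$ copies. Its observables, its running time and the form of its output are unrestricted.

\paragraph{Agnostic learning DNFs.} Define
\[
\Gamma(s,\eps)=\sqrt{\log(1/\eps)}+\log(1/\eps)\cdot\frac{\log\log\log s}{\log\log s}.
\]
\begin{result}\label{res:dnf}
Let $1/s\le\eps\le\eps_0$ for a small constant $\eps_0$. A statistical learner that agnostically learns $s$-term \DNF s to error $\eps$ needs tolerance $s^{-\Omega(\Gamma(s,\eps))}$. This holds both for learning phase states and for learning a Boolean hypothesis from quantum examples.
\end{result}

The formal statement is Theorem~\ref{thm:dnf}. The exponent $\Gamma$ exceeds the query exponent of~\cite{Ghe27} by a factor $\Omega(\min\{\sqrt{\log(1/\eps)},\log\log\log s\})$. So the separation is superpolynomial for \emph{every} vanishing error $\eps\ge1/s$. Throughout this range, $\Gamma$ is within a factor $O((\log\log s)^2)$ of the exponent in~\cite{ADGO25}.

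\paragraph{PAC learning depth-3 circuits.} The separation also holds without noise (Theorem~\ref{thm:depth3}).
\begin{result}
A statistical learner that learns size-$s$ depth-$3$ circuits from uniform quantum examples, even to error $0.49$, needs tolerance $s^{-\Omega(\log s\cdot\log\log\log s/\log\log s)}$.
\end{result}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|c|c|}
\hline
 & Queries~\cite{Ghe27} & Copies~\cite{ADGO25} & Statistical, \textbf{this work}\\ \hline
Agnostic \DNF, small fixed $\eps$ & $O(1)$ & $O(\log\frac1\eps\log\log s)$ & $\Omega\big(\sqrt{\log(1/\eps)}\big)$\\ \hline
Agnostic \DNF, $\eps=1/\log s$ & $O(1)$ & $O((\log\log s)^2)$ & $\Omega(\sqrt{\log\log s})$\\ \hline
\PAC\ depth-$3$ & $O\big(\frac{\log s}{\log\log s}\big)$ & $O(\log s\log\log s)$ & $\Omega\big(\frac{\log s\,\log\log\log s}{\log\log s}\big)$\\ \hline
\end{tabular}
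\caption{Exponents of $s$ when $n=s$ is large. The first two columns bound the time from above, and the last bounds the inverse tolerance from below. All implied constants are absolute.}
\end{table}

\paragraph{The square root is tight for few supports.}
For a family $\cS$ of $k$ sets of at most $w$ variables each, let $\DNF[\cS]$ be the class of \DNF s in which every term lies inside one of the sets. Our hard instances have this form, and for this class we determine the exponent (Theorem~\ref{thm:tight}).

\begin{result}
Fix $k$ and $\eps$. Given $\cS$ and quantum examples of an arbitrary Boolean function, $\DNF[\cS]$ can be agnostically learned in time $\poly(n)\,2^{O(w\sqrt k)}$ using single-copy statistical queries. For large $k$, $\eps\le2^{-k-4}$ and some $\cS$, every statistical learner (with $s=k2^w$) needs tolerance $2^{-\Omega(w\sqrt k)}$.
\end{result}

For the same problem, classical statistical queries cost $2^{\Omega(wk)}$ and membership queries cost $2^{O(w)}$~\cite{Ghe27}. The exponent for quantum statistical queries is thus the geometric mean of $wk$ and $w$.

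\paragraph{Fully entangled tests.}
Our hard states also pass all low-degree tests, including tests that measure every available copy jointly. This is Theorem~\ref{thm:main}(c).

\subsection{Prior works and challenges}

\subsubsection{In the quantum setting}

\textbf{\emph{1. Quadratic phases.}} The closest lower bound is due to Arunachalam, Havl\'i\v{c}ek and Schatzki~\cite{AHS23}, who showed that quadratic forms are exponentially hard for single-copy statistical queries. A quadratic form on $N$ bits is an XOR of $O((N/w)^2)$ functions of $w$ bits. Their result can therefore be turned into a single-copy bound for \DNF s with exponent $\sqrt{\log(1/\eps)}$. However, Bell sampling on two copies at a time learns those states~\cite{Mon17}. At depth $3$, this route gives only $s^{\Omega(\sqrt{\log s})}$, far below the query upper bound.

\medskip\noindent
\textbf{\emph{2. Codeword phases.}} Alrabiah, Arunachalam, Grewal and Wright~\cite{AAGW26} showed that phase states of random codewords form approximate designs when the dual code corrects random errors, and applied this to low-degree polynomials. We use the same link to unique decoding. We need a different code, whose words correlate with small \DNF s. We also need decoding to succeed on all small subsets of a very large sample at once.

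\medskip\noindent
\textbf{\emph{3. Overlapping patches.}} Random unitaries or phases on overlapping patches of $w$ qubits give designs with error exponentially small in $w$~\cite{SHH25,CSBH25}. For us $w=\Theta(\log s)$, so that error is only $1/\poly(s)$. We need an error exponentially small in the total number of qubits.

\subsubsection{In the classical setting}

A parity on $kw$ variables has correlation $2^{-O(k)}$ with a \DNF\ whose terms lie in $k$ disjoint sets of size $w$. With the bound of Blum et al.~\cite{BFJKMR94}, this gives the classical lower bound quoted above. Fourier sampling learns these instances at once. Lower bounds on the Fourier sparsity of \DNF s~\cite{DETT10,Ghe27} apply only to learners that output a combination of parities. Daniely and Vardi~\cite{DV21} proved conditional hardness at depth $3$ for classical examples.

\subsection{Technical overview}

\paragraph{Where the square root comes from.}
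Let $f$ be the XOR of $k$ random tables, each reading $w$ of the $N$ variables. Then $f$ has correlation $2^{-O(k)}$ with a \DNF\ of size $k2^w$. There are two natural attacks on its phase state. Full tomography costs $2^{O(N)}$. Alternatively, measuring all qubits but one gives random examples of a derivative of $f$. A typical derivative involves $kw/N$ tables, and hence at most $kw^2/N$ variables. The two costs balance at $N=w\sqrt k$. A query algorithm does better because it can take several derivatives at the same point.

\paragraph{The lower bound.}
We place the tables on the edges of an expander. Averaged over the tables, two tuples of basis states interfere only if together they read every entry an even number of times. We show that a typical small set of points has no such partner of the same or smaller size. Expansion forces some point of a partner to agree with one original point in almost all tables, and hence to equal it. For small $\eps$ we also give the tables the syndrome of a sparse code, which lets each variable appear in fewer tables.

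To handle exponentially many queries we bound high moments of the empirical average of an observable. We split the many-copy state according to its few atypical registers, and compare each piece with a state that has independent random phases.

Several ingredients are classical. Sums of table lookups along expanders are used in hashing~\cite{Sie04}, and the sparse code is an expander code~\cite{SS96}. Guessing a few bits and checking them with a \CNF\ goes back to Valiant~\cite{Val77}.

\paragraph{The algorithm.}
We make the two attacks tolerate noise. We repeatedly remove a block of variables that lies in at most $\sqrt k$ sets, using tomography on those sets only. Each removal is a ``find and project out'' loop, as in~\cite{ADGO25} and in weak regularity~\cite{FK99}. At most $w\sqrt k$ variables remain at the end.

\subsection{Outlook}

\textbf{Related works.} Chen, Gong, Haferkamp and Quek~\cite{CGHQ25} derive low-degree hardness from state designs. Arunachalam, Grilo and Sundaram~\cite{AGS21} prove conditional quantum hardness for circuits of larger constant depth. Their bounds hold with queries too.

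\medskip\noindent
\textbf{Open questions.}
\begin{enumerate}
\item \textbf{\emph{General algorithms.}} Does Result~\ref{res:dnf} extend to all quantum algorithms under a standard assumption? Like parities, our noiseless instances can be learned by Gaussian elimination. Their noisy versions (Remark~\ref{rem:noise}) are natural candidates. A reduction would have to prepare quantum examples without being able to answer queries.
\item \textbf{\emph{General DNFs.}} For fixed $\eps$, can all $s$-term \DNF s be agnostically learned from quantum examples in time $s^{O(\sqrt{\log(1/\eps)})}$?
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
Logarithms are base two, and averages over the cube are uniform. For $f,g:\bits^n\to\bits$, let $\cor(f,g)=\E_x(-1)^{f(x)+g(x)}$. The phase state and the quantum example of $f$ are
\[
\ket{\phi_f}=2^{-n/2}\sum_x(-1)^{f(x)}\ket x,\qquad
\ket{\psi_f}=2^{-n/2}\sum_x\ket{x,f(x)}=\frac{\ket{+}^{\otimes n}\ket++\ket{\phi_f}\ket-}{\sqrt2}.
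\]
The constants $0$ and $1$ count as \DNF s. An operator on several copies of a space is \emph{$t$-local} if it is a sum of operators that each act on at most $t$ copies.

\subsection{Learning models}
We consider three tasks.
\begin{itemize}
\item \emph{Agnostic learning of phase states} for a class $\mathcal C$~\cite{ADGO25}. The input is any state $\ket\psi$. The output is a state whose fidelity with $\ket\psi$ is at least $\max_{g\in\mathcal C}|\langle\phi_g|\psi\rangle|^2-\eps$.
\item \emph{Agnostic learning from quantum examples.} The input is $\ket{\psi_f}$ for any Boolean $f$. The output is a Boolean $h$ with $\Pr[h\ne f]\le\min_{g\in\mathcal C}\Pr[g\ne f]+\eps$.
\item \emph{\PAC\ learning.} This is the previous task under the promise $f\in\mathcal C$.
\end{itemize}

\begin{definition}
An \emph{$(m,q,\tau)$-statistical learner} with input $\ket\psi$ adaptively chooses at most $q$ Hermitian operators $M$ on $m$ copies, with $\|M\|\le1$. For each, an oracle returns a number within $\tau$ of $\bra{\psi^{\otimes m}}M\ket{\psi^{\otimes m}}$. The learner may be randomized. It must succeed with probability at least $2/3$ for every such oracle.
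\end{definition}

\subsection{Two standard facts}

\begin{fact}[Expanders; see~\cite{HLW06}]\label{fact:exp}
There is an integer $\Delta\ge2$ such that, for every $\kappa\ge2$, some loopless multigraph on $[\kappa]$ of maximum degree at most $\Delta$ has at least $|J|$ edges leaving every vertex set $J$ with $|J|\le\kappa/2$.
\end{fact}

\begin{fact}[Talagrand's inequality; see {\cite[Theorem 2.1.13]{Tao12}}]\label{fact:tal}
Let $\zeta$ have independent coordinates in the closed complex unit disc. Let $F$ be a real function on the product of the discs that is convex and $\lambda$-Lipschitz in Euclidean norm. Then $(\E|F(\zeta)-\E F(\zeta)|^p)^{1/p}=O(\lambda\sqrt p)$ for all $p\ge1$.
\end{fact}

\section{Phase states from overlapping tables}

Let $w$ be a sufficiently large integer. Let $D_w$ be the least integer with $D_w^{D_w/2}\ge4w^2$, so that $D_w=\Theta(\log w/\log\log w)$. For an integer $2\le K\le w$, set
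\[
N=Kw,\qquad D=\min\{K,D_w\},\qquad \kappa=KD.
\]

We treat phase states and quantum examples together. Fix orthonormal vectors $\ket\bot$ and $\ket x$, for $x\in\bits^N$, in any finite-dimensional space. Fix $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$. For $\zeta:\bits^N\to\mathbb C$, let
\[
\ket{v_\zeta}=\alpha\ket\bot+\beta\,2^{-N/2}\sum_x\zeta(x)\ket x,
\]
and write $\ket{v_f}$ when $\zeta=(-1)^f$. Phase states have $\alpha=0$ and quantum examples have $\alpha=\beta$. Both keep this form when $f$ is padded with irrelevant variables. In the \emph{reference distribution}, denoted by $\E_\zeta$, the values $\zeta(x)$ are independent and uniform on the unit circle.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\in(0,1)$ with the following property. For all $w,K$ as above, there are a distribution $\cD$ on functions $f:\bits^N\to\bits$ and a family $\cW$ of at most $\Delta\kappa$ sets of at most $4w$ variables each, such that:
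\begin{enumerate}
\item[(a)] Every $f$ in the support of $\cD$ is constant on the cells of a partition of $\bits^N$ into at most $2^{\Delta\kappa}$ cells. Each cell is defined by a \CNF\ with at most $\Delta\kappa2^{4w}$ clauses, each inside a member of $\cW$.
\item[(b)] Let $M$ be Hermitian on $m\le2^{cw}$ copies with $\|M\|\le1$, and let $\mu_M=\E_\zeta\bra{v_\zeta^{\otimes m}}M\ket{v_\zeta^{\otimes m}}$. Then
\[
\Pr_{f\sim\cD}\Big[\big|\bra{v_f^{\otimes m}}M\ket{v_f^{\otimes m}}-\mu_M\big|>2^{-cN}\Big]\le2^{-2^{cw}}.
\]
\item[(c)] Let $A$ be a $2^{cw}$-local Hermitian operator on $T\le2^{cN}$ copies. Let $\mu$ and $\nu^2$ be the mean and variance of the outcome of measuring $A$ on $\ket{v_\zeta^{\otimes T}}$, over both $\zeta$ and the measurement. For $f\sim\cD$ and any $\lambda>0$, the outcome on $\ket{v_f^{\otimes T}}$ differs from $\mu$ by more than $\lambda\nu$ with probability at most $2/\lambda^2+2^{1-cN}$.
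\end{enumerate}
\end{theorem}

\subsection{Construction}

\begin{lemma}\label{lem:sets}
There are sets $S_1,\dots,S_\kappa\subseteq[N]$ such that:
\begin{enumerate}
\item[(i)] each has size at most $2w$;
\item[(ii)] any $g\le K$ of them cover at least $gw/4$ variables;
\item[(iii)] every nonempty $Z\subseteq[N]$ that has even intersection with all the sets meets at least $K/16$ of them.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the parts of $D$ independent random partitions of $[N]$. In each partition, every variable independently joins one of $K$ parts uniformly.

A part has expected size $w$, so (i) fails with probability at most $\kappa e^{-w/3}=o(1)$, as $\kappa\le w^2$. Any $g\le K$ parts cover each variable independently with probability at least $1-e^{-g/K}\ge g/(2K)$. By the Chernoff bound, (ii) fails with probability at most $\sum_{g\ge1}\kappa^ge^{-gw/16}=o(1)$.

For (iii), let $r=\lfloor K/(4D)\rfloor$. If $r\ge1$, then $D=D_w$. Fix $u$ variables with $1\le u\le r$, and expose their $uD$ choices one at a time. Each choice repeats an earlier part with probability at most $u/K\le1/(4D)$. So the variables meet at most $uD/2$ parts with probability at most
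\[
2^{uD}(4D)^{-uD/2}\le(4w^2)^{-u}.
\]
There are at most $N^u\le w^{2u}$ sets of $u$ variables. Hence, with probability at least $2/3$, every set of $1\le u\le r$ variables meets more than $uD/2$ parts. Such a set meets some part exactly once.

Fix an outcome with all these properties. A set $Z$ as in (iii) then has more than $r$ elements. It therefore meets at least $\max\{D,rD/2\}\ge(r+1)D/4\ge K/16$ parts.
\end{proof}

Define the \emph{syndrome} $\sigma(x)\in\bits^\kappa$ by $\sigma(x)_j=\bigoplus_{i\in S_j}x_i$. Let $E$ be the edge multiset of the graph on $[\kappa]$ from Fact~\ref{fact:exp}. This graph has no isolated vertex, so $\kappa/2\le|E|\le\Delta\kappa/2$. Let $\cD$ be the distribution of
\begin{equation}\label{eq:f}
f(x)=\bigoplus_{e=ij\in E}R_e\big(\sigma(x),\,x|_{S_i},\,x|_{S_j}\big),
\end{equation}
where all entries of all the tables $R_e$ are independent uniform bits. Let $\cW=\{S_i\cup S_j:ij\in E\}$.

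\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Partition the inputs according to the syndrome and the $|E|$ bits read in~\eqref{eq:f}. This uses $\kappa+|E|\le\Delta\kappa$ bits. Once the syndrome is prescribed, prescribing any one of these bits is a condition on a member of $\cW$. Each such condition is a \CNF\ with at most $2^{4w}$ clauses.
\end{proof}

\subsection{Unique decoding}

The \emph{views} of a point $x\in\bits^N$ are the $\kappa$ pairs $(j,x|_{S_j})$. In a list of points, a view of one member is \emph{shared} if another member also has it, and \emph{private} otherwise. Set $\theta=K/(64\Delta)$. A nonempty list is a \emph{cluster} if every member has at least $\theta$ shared views.

\begin{lemma}\label{lem:unique}
Let $U,Y\subseteq\bits^N$ be disjoint, with $U\neq\emptyset$ and $|Y|\le|U|$. If no subset of $U$ is a cluster, then
\[
\E_{f\sim\cD}\,(-1)^{\sum_{x\in U\cup Y}f(x)}=0.
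\]
\end{lemma}
\begin{proof}
It suffices to find a table entry that is read by an odd number of points of $U\cup Y$. Suppose there is none, and let $u=|U|$.

We can remove the points of $U$ one at a time so that each shares fewer than $\theta$ views with those remaining. So $U$ has more than $(\kappa-\theta)u$ distinct views. A view held by $r\ge2$ points lowers the number of distinct views by $r-1\ge r/2$. Hence there are fewer than $2\theta u$ pairs consisting of a point of $U$ and one of its shared views.

Call a pair $(x,ij)\in U\times E$ \emph{clean} if the views of $x$ at $i$ and at $j$ are both private in $U$. The number of clean pairs exceeds
\[
(|E|-2\theta\Delta)u=(|E|-K/32)u>0.
\]
The entry read by a clean pair is read by no other point of $U$, so it is read by a point of $Y$. Different clean pairs read different entries. Since $|Y|\le u$, some $y\in Y$ reads the entry of a clean pair on all but fewer than $K/32$ edges. Keep only these edges, and call the point of $U$ in the corresponding clean pair the \emph{owner} of the edge.

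Two kept edges at a vertex $j$ have the same owner, because the view $(j,y|_{S_j})$ is private in $U$. So all edges in a connected component have the same owner.

By expansion, a component $J$ with $|J|\le\kappa/2$ is left by at least $|J|$ deleted edges. Each deleted edge is counted at most twice, so these components have fewer than $K/16$ vertices in total. The remaining vertices form a single component. Let $x$ be its owner. Then $\sigma(x)=\sigma(y)$, and $x$ agrees with $y$ on all but fewer than $K/16$ of the sets $S_j$. By Lemma~\ref{lem:sets}(iii), $x=y$. This contradicts $U\cap Y=\emptyset$.
\end{proof}

\subsection{Clusters are rare}

Write
\[
\ket{v_f^{\otimes T}}=\sum_{X}a_X(-1)^{f(X)}\ket X,
\]
where $X$ ranges over $(\bits^N\cup\{\bot\})^T$ and $f(X)$ is the sum of $f$ over the entries other than $\bot$. Under the distribution $a_X^2$ the entries are independent, and each is either $\bot$ or a uniform point.

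Set $t=\lfloor2^{w/10}\rfloor$. Call a set of positions a cluster of $X$ if its entries are points that form a cluster. Let $B(X)\subseteq[T]$ be the union of all clusters of $X$ of size at most $t$. Define the absolute constant $c_0<1$ by $4c_0N=\theta w/192$.

\begin{lemma}\label{lem:rare}
If $T\le2^{c_0N}$ and $1\le b\le t$, then $\Pr[|B(X)|\ge b]\le2^{-c_0Nb}$.
\end{lemma}
\begin{proof}
A union of clusters is a cluster. So if $|B(X)|\ge b$, adding small clusters one at a time produces a cluster $U$ of some size $u\in[b,2t]$.

We claim that some $V\subseteq U$ with $|V|\ge u/6$ has each of its members sharing at least $\theta/4$ views with $U\setminus V$. Color $U$ red and blue at random. For a given member, each shared view is held by another member that is blue with probability at least $1/2$. So with probability at least $1/3$, this happens for at least a quarter of its shared views. Independently, the member is red with probability $1/2$. Let $V$ consist of the members for which both events occur. Its expected size is at least $u/6$, which proves the claim.

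Now fix sets of positions $V\subseteq U$ of these sizes, and condition on the entries in $U\setminus V$. Let $g=\lceil\theta/4\rceil\le K$. By Lemma~\ref{lem:sets}(ii), a uniform point shares $g$ views with those entries with probability at most
\[
(\kappa u)^g\,2^{-gw/4}\le2^{-gw/8}\le2^{-\theta w/32},
\]
because $\kappa u\le2w^2t\le2^{w/8}$. The entries in $V$ are independent. A union bound over $U$ and $V$ shows that a cluster of size $u$ exists with probability at most
\[
T^u\,2^u\,2^{-\theta wu/192}\le2^{-2c_0Nu}.
\]
Summing over $b\le u\le 2t$ proves the lemma.
\end{proof}

\subsection{Comparison with independent phases}

For $B\subseteq[T]$ and $z\in(\bits^N)^B$, let $\Pi_{B,z}$ project onto the span of the tuples $X$ with $B(X)=B$ and $X|_B=z$. Let $\ket{z,v_\zeta}$ be the state that equals $\ket z$ on the registers in $B$ and $\ket{v_\zeta}$ on every other register.

\begin{lemma}\label{lem:compare}
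For every $t$-local operator $Q\succeq0$ on $T$ copies,
\[
\E_{f\sim\cD}\bra{v_f^{\otimes T}}\Pi_{B,z}Q\Pi_{B,z}\ket{v_f^{\otimes T}}\le\E_\zeta\bra{z,v_\zeta}Q\ket{z,v_\zeta}.
\]
\end{lemma}
\begin{proof}
We first show that the left side is unchanged when $v_f$ is replaced by $v_\zeta$. Expand it over pairs $X,X'$ in the range of $\Pi_{B,z}$. The entry $\bra XQ\ket{X'}$ vanishes unless the set $I$ of positions where $X$ and $X'$ differ has size at most $t$.

Suppose $|I|\le t$. The set $I$ avoids $B$, so it contains no cluster of $X$ or of $X'$. Two equal points form a cluster, so the points in $X|_I$ are distinct, as are those in $X'|_I$. Delete the points common to these two sets, and call what remains $U$ and $Y$, where $|Y|\le|U|$. If $U$ is empty, the relative phase of $X$ and $X'$ is $1$ for every $f$ and every $\zeta$. Otherwise its mean is $0$ under the reference distribution, and also under $\cD$ by Lemma~\ref{lem:unique}. This proves the claim.

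Next write $\Pi_{B,z}=\ket z\bra z\otimes\Pi'$. The projector $\Pi'$ is diagonal and invariant under permutations of the registers outside $B$. Let $\rho=\E_\zeta(\ket{v_\zeta}\bra{v_\zeta})^{\otimes(T-|B|)}$. Its entries vanish except between tuples that are permutations of each other. Hence $\rho$ commutes with $\Pi'$, and $\Pi'\rho\Pi'\preceq\rho$. The left side of the lemma equals
\[
(\beta^22^{-N})^{|B|}\operatorname{Tr}\big[Q\,(\ket z\bra z\otimes\Pi'\rho\Pi')\big],
\]
which is therefore at most the right side.
\end{proof}

\subsection{Completing the proof}

We take $c=c_0^2/200$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Set
\[
b=\lceil2^{cw}\rceil,\qquad p=\lceil15/c_0\rceil\,b,\qquad L=\lfloor2^{c_0N/2}\rfloor,\qquad T=Lm.
\]
For large $w$ we have $T\le2^{c_0N}$ and $b\le2pm\le t$. Split the $T$ copies into $L$ groups of $m$. Let $M_l$ be $M$ acting on group $l$, and define
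\[
A=\frac1{2L}\sum_{l=1}^L(M_l-\mu_M).
\]
Then $\|A\|\le1$, and $A^{2p}$ is $t$-local and positive semidefinite. Let $P(v)=\bra{v^{\otimes m}}M\ket{v^{\otimes m}}$.

\emph{Step 1: the reference distribution.} On the unit ball, $P$ has gradient of norm at most $2m$ and Hessian of norm at most $4m^2$. So $P(v)+2m^2\|v\|^2$ is convex and $6m^2$-Lipschitz there. The map $\zeta\mapsto v_\zeta$ is affine and $2^{-N/2}$-Lipschitz, and it sends the product of the unit discs into the unit ball. Under the reference distribution $\|v_\zeta\|=1$. By Fact~\ref{fact:tal}, the $L^{2p}$ norm of $P(v_\zeta)-\mu_M$ is $O(m^2\sqrt p\,2^{-N/2})$.

Let $|B|<b$, and measure all the $M_l$ on $\ket{z,v_\zeta}$. Given $\zeta$, the outcomes are independent and lie in $[-1,1]$. All but at most $b$ of them have mean $P(v_\zeta)$. Hoeffding's inequality and the triangle inequality give
\[
\big(\E_\zeta\bra{z,v_\zeta}A^{2p}\ket{z,v_\zeta}\big)^{1/(2p)}
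=O\Big(\sqrt{p/L}+b/L+m^2\sqrt p\,2^{-N/2}\Big)\le2^{-c_0N/5}.
\]

\emph{Step 2: the distribution $\cD$.} By Step 1 and Lemma~\ref{lem:compare}, whenever $|B|<b$,
\[
\big(\E_f\|A^p\Pi_{B,z}\ket{v_f^{\otimes T}}\|^2\big)^{1/2}\le2^{-c_0Np/5}\le2^{-3Nb}.
\]
There are at most $(T2^N)^b\le2^{2Nb}$ such pairs $(B,z)$. By Lemma~\ref{lem:rare}, the remaining part of $\ket{v_f^{\otimes T}}$ has norm at most $2^{-c_0Nb/2}$. The triangle inequality now gives
\[
\big(\E_f\|A^p\ket{v_f^{\otimes T}}\|^2\big)^{1/2}\le2^{-Nb}+2^{-c_0Nb/2}\le2^{1-c_0Nb/2}.
\]

\emph{Step 3: the tail bound.} The expectation of $A$ in the state $\ket{v_f^{\otimes T}}$ is $(P(v_f)-\mu_M)/2$. By Jensen's inequality,
\[
\E_f\Big(\frac{P(v_f)-\mu_M}2\Big)^{2p}\le2^{2-c_0Nb}.
\]
We have $2p\le32b/c_0$ and, for large $w$, $cN\ge1$. Markov's inequality yields
\[
\Pr_f\big[|P(v_f)-\mu_M|>2^{-cN}\big]\le2^{2-c_0Nb+2p(cN+1)}\le2^{2-c_0Nb/2}\le2^{-b}.\qedhere
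\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\Pi$ project onto the tuples with $B(X)=\emptyset$. Let $\Pi_\lambda$ be the spectral projector of $A$ for the outcomes in question. The operator $(A-\mu)^2$ is $t$-local, so Lemma~\ref{lem:compare} gives $\E_f\|(A-\mu)\Pi\ket{v_f^{\otimes T}}\|^2\le\nu^2$. Hence $\E_f\|\Pi_\lambda\Pi\ket{v_f^{\otimes T}}\|^2\le1/\lambda^2$. Lemma~\ref{lem:rare} with $b=1$ gives $\|(I-\Pi)\ket{v_f^{\otimes T}}\|^2\le2^{-cN}$. The claim follows from $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$.
\end{proof}

\begin{remark}\label{rem:noise}
Parts (b) and (c) also hold for $f\oplus f'$, where $f'$ is any random function independent of $f$. For example, $f'$ may be label noise or a nonlinear function of further tables. Indeed, conjugating each copy by the phases $(-1)^{f'(x)}$ preserves norms, locality and the reference distribution. So these bounds do not rely on $f$ being linear in its tables.
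\end{remark}

\section{Lower bounds for learning}

We view the functions in the support of $\cD$ as functions of any $n\ge N$ variables. The first lemma says that they cannot be learned, and the second that an agnostic learner would have to learn something about them.

\begin{lemma}\label{lem:fail}
Consider an $(m,q,\tau)$-statistical learner with $m\le2^{cw}$, $q\le2^{2^{cw}}/8$ and $\tau\ge2^{-cN}$. There are an $f$ in the support of $\cD$ and a valid oracle such that, with probability at least $3/4$:
\begin{itemize}
\item if the learner receives $\ket{\phi_f}$ and outputs a state, its fidelity with $\ket{\phi_f}$ is at most $2^{1-cN}$;
\item if the learner receives $\ket{\psi_f}$ and outputs a function $h$, then $\cor(f,h)\le2^{-cN}$.
\end{itemize}
\end{lemma}
\begin{proof}
The oracle answers $\mu_M$ whenever that answer is valid, and the true expectation otherwise. Fix the learner's randomness and run it with the answers $\mu_M$. This determines queries $M_1,\dots,M_q$ and an output, none of which depends on $f$.

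If the output is a state, let $M_0$ be its density matrix. Then $\mu_{M_0}\le2^{-N}$. If the output is a function $h$, let $M_0=\sum_{x,b}(-1)^{h(x)+b}\ket{x,b}\bra{x,b}$. Its expectation on $\ket{\psi_f}$ is $\cor(f,h)$. It exchanges the label states $\ket+$ and $\ket-$, so its expectation on $\ket{v_\zeta}$ is linear in $\zeta$ and $\bar\zeta$. Hence $\mu_{M_0}=0$.

By Theorem~\ref{thm:main}(b), with probability at least $3/4$ over $f$, each of $M_0,\dots,M_q$ has expectation within $2^{-cN}$ of its reference value. In that event the real run equals the simulated run, and the conclusion holds. Averaging over the learner's randomness gives a single $f$ as required.
\end{proof}

\begin{lemma}\label{lem:cor}
Let $\gamma=2^{-\Delta\kappa-2}$. For every $f$ in the support of $\cD$, some \DNF\ $g$ has $\cor(f,g)\ge\gamma$. It has at most $\Delta\kappa2^{4w}$ terms, each inside a member of $\cW$.
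\end{lemma}
\begin{proof}
If $\Pr[f=0]\le1/4$, take $g=1$. Otherwise $f$ vanishes on a cell $C$ of density at least $\gamma$. The complement of $C$ is a \DNF\ $g$ of the required form, and $(-1)^g=2\cdot\mathbf 1_C-1$. So $\cor(f,g)+\cor(f,0)=2\Pr[C]\ge2\gamma$, and either $g$ or the constant $0$ works.
\end{proof}

\subsection{Agnostic learning DNFs}

\begin{theorem}\label{thm:dnf}
There are absolute constants $a,\eps_0>0$ such that the following holds for all large $s$, all $n\ge\log^2s$ and all $1/s\le\eps\le\eps_0$. Suppose an $(s^a,2^{s^a},\tau)$-statistical learner agnostically learns $s$-term \DNF s on $n$ variables to error $\eps$, either as phase states or from quantum examples. Then $\tau<s^{-a\Gamma(s,\eps)}$.
\end{theorem}
\begin{proof}
Let $w=\lfloor(\log s)/5\rfloor$ and $\ell=\log(1/\eps)$. Let $K$ be the largest integer with $K\min\{K,D_w\}\le\ell/(6\Delta)$. For small $\eps_0$ we have $2\le K\le w$ and
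\[
K=\Omega\big(\sqrt\ell+\ell/D_w\big)=\Omega(\Gamma(s,\eps)).
\]
Also $N\le w^2\le n$ and $\Delta\kappa2^{4w}\le s$. For small $a$, any learner with $\tau\ge s^{-a\Gamma(s,\eps)}$ satisfies the hypotheses of Lemma~\ref{lem:fail}.

In Lemma~\ref{lem:cor} we have $\gamma\ge2^{-\ell/6-2}$, so $\eps\le\gamma^2/4$ for small $\eps_0$. Since $\langle\phi_g|\phi_f\rangle=\cor(f,g)$, a successful learner of phase states achieves fidelity at least $\gamma^2-\eps\ge\gamma^2/2$. A successful learner from quantum examples achieves correlation at least $\gamma-2\eps\ge\gamma^2/2$. But $\kappa\le KD_w=o(N)$, so $\gamma^2/2>2^{1-cN}$. This contradicts Lemma~\ref{lem:fail}.
\end{proof}

\subsection{PAC learning depth-3 circuits}

\begin{theorem}\label{thm:depth3}
There is an absolute constant $a>0$ such that the following holds for all large $s$ and all $n\ge\log^2s$. Suppose an $(s^a,2^{s^a},\tau)$-statistical learner \PAC\ learns size-$s$ depth-$3$ circuits on $n$ variables to error $0.49$. Then
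\[
\tau<s^{-a\log s\cdot\log\log\log s/\log\log s}.
\]
\end{theorem}
\begin{proof}
Let $w=\lfloor(\log s)/(\Delta+5)\rfloor$ and $K=\lfloor w/D_w\rfloor$, so that $\kappa\le w$. By Theorem~\ref{thm:main}(a), every $f$ in the support of $\cD$ is an OR of at most $2^{\Delta w}$ \CNF s, each with at most $\Delta w2^{4w}$ clauses. This is a depth-$3$ circuit of size at most $s$. Moreover,
\[
N=Kw=\Theta\Big(\frac{\log^2s\cdot\log\log\log s}{\log\log s}\Big).
\]
A successful learner achieves correlation at least $0.02$. For small $a$, Lemma~\ref{lem:fail} rules this out unless $\tau<2^{-cN}$.
\end{proof}

\section{A matching algorithm for DNFs with few supports}

\begin{theorem}\label{thm:tight}
Fix $k\ge1$ and $\eps>0$. Below, the constants in the exponents are absolute, and multiplicative constants may depend on $k$ and $\eps$.
\begin{enumerate}
\item[(a)] Given any family $\cS$ of $k$ subsets of $[n]$ of size at most $w$, a $(1,2^{O(w\sqrt k)},2^{-O(w\sqrt k)})$-statistical learner agnostically learns $\DNF[\cS]$ from quantum examples. It can be run on copies of $\ket{\psi_f}$ in time $\poly(n)\,2^{O(w\sqrt k)}$.
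\item[(b)] Let $k\ge4\Delta$ and $\eps\le2^{-k-4}$. For large $w$ and $n\ge kw$, there is such a family for which every $(2^{aw},2^{2^{aw}},\tau)$-statistical learner for this task has $\tau<2^{-aw\sqrt k}$. Here $a>0$ is absolute.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (b)]
Apply Theorem~\ref{thm:main} with $\lfloor w/4\rfloor$ in place of $w$ and with $K=\lfloor\sqrt{k/\Delta}\rfloor$. Then $\Delta\kappa\le k$ and $N=\Omega(w\sqrt k)$. Take $\cS=\cW$, repeating sets if necessary. By Lemma~\ref{lem:cor}, a successful learner achieves correlation at least $2^{-k-3}$. Now apply Lemma~\ref{lem:fail}.
\end{proof}

The rest of this section proves (a). From now on $S_1,\dots,S_k$ are the members of $\cS$, and ``constant'' means depending only on $k$ and $\eps$.

\subsection{Useful subroutines}

A \emph{product} on $V\subseteq[n]$ is a function $G(x)=\prod_jG_j(x|_{S_j\cap V})$ whose factors take values in $\{\pm1\}$. For $g:\bits^V\to\mathbb R$, let
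\[
\|g\|_\cS=\max_{G}|\E[gG]|,
\]
where $G$ ranges over products. Let $\mathcal K$ be the convex hull of the products. It is closed under multiplication and under averaging out variables. It contains every function $\prod_jF_j(x|_{S_j\cap V})$ with factors in $[-1,1]$. For $F\in\mathcal K$ we have $|\E[gF]|\le\|g\|_\cS$.

The next lemma is the standard Cauchy--Schwarz argument for cut norms~\cite{BNS92,ACHPS18}.

\begin{lemma}\label{lem:finder}
Let $\gamma>0$ be constant. Given the table of $r:\bits^W\to[-1,1]$ with $\|r\|_\cS\ge\gamma$, one can find a product $G$ with $\E[rG]\ge\gamma^{2^k}/2$ in time $2^{O(|W|)}$, with any desired constant confidence.
\end{lemma}
\begin{proof}
Start from a product witnessing $\|r\|_\cS\ge\gamma$, and apply Cauchy--Schwarz $k$ times. Step $j$ removes the $j$th factor and duplicates all current copies of the variables outside $S_j$. The result is
\[
\gamma^{2^k}\le\E\prod_{\omega\in\bits^k}r(x^\omega).
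\]
Here each variable $i$ has independent uniform copies indexed by the strings $(\omega_j)_{j:\,i\notin S_j}$, and $x^\omega$ uses the copies selected by $\omega$.

Fix at random all copies that do not occur in $x^0$. If $\omega_j=1$, then $r(x^\omega)$ now depends only on $x^0|_{S_j\cap W}$. So $F=\prod_{\omega\ne0}r(x^\omega)$ has the form of a product with factors in $[-1,1]$. It satisfies $\E[rF]\ge\gamma^{2^k}/2$ with probability at least $\gamma^{2^k}/2$. Repeat a constant number of times and keep the best $F$. Finally, replace each factor in turn by the best $\pm1$-valued factor, which does not decrease $\E[rF]$.
\end{proof}

Let $\ket g=2^{-|V|/2}\sum_xg(x)\ket x$. Call $g:\bits^V\to[-1,1]$ \emph{available} if $\ket g=\Lambda\ket{\psi_f}$ for an operator $\Lambda$ of norm at most $1$ that the learner knows. In that case, for any Hermitian $O$ with $\|O\|\le1$, one statistical query estimates $\bra gO\ket g$.

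Multiplying by a known product preserves availability. So does averaging out variables, which applies $\bra+$ to their qubits. Averaging out the variables that lie in no set of $\cS$ changes no correlation with a product, so we ignore those variables.

\subsection{A weak learner}

\begin{lemma}\label{lem:weak}
For every constant $\gamma>0$ there is a constant $\gamma'>0$ such that the following holds. Given an available $g$, one can compute a list of $O(1)$ products using $2^{O(w\sqrt k)}$ time, queries and inverse tolerance. If $\|g\|_\cS\ge\gamma$, then with any desired constant confidence some listed $G$ has $|\E[gG]|\ge\gamma'$.
\end{lemma}
\begin{proof}
Call a variable \emph{heavy} if it lies in more than $\sqrt k$ sets. There are at most $w\sqrt k$ heavy variables. Group the other variables into at most $2^k$ blocks according to which sets contain them, and let the heavy variables form a final block.

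We use induction on the number of blocks in the domain $V$ of $g$. If $V$ is empty, output the constant $1$. Otherwise let $B$ be the first block of $V$, and let $W\supseteq B$ be the part of $V$ covered by the sets that meet $B$. Then $|W|\le w\sqrt k$. This includes the final block, for which $W=V=B$. Write an input as $(b,z,u)$, where the three parts are assignments to $B$, $W\setminus B$ and $V\setminus W$.

\emph{Step 1: find and project out.} We maintain products $G_1,\dots,G_r$ on $W$, starting with $r=0$. Let $\bar g$ be the conditional expectation of $g$ given $z$, $u$ and the values $G_1(b,z),\dots,G_r(b,z)$. The map $g\mapsto\bar g$ is a known orthogonal projection acting on the qubits in $W$. So $e=(g-\bar g)/2$ is available. Define
\[
\rho_{b'}(b,z)=\E_u\big[e(b,z,u)\,e(b',z,u)\big]=2^{|W|}\bra e\big(\ket{b,z}\bra{b',z}\otimes I\big)\ket e.
\]
These values are real. By querying the Hermitian parts of the operators, we estimate all of them to a small constant error, using at most $4^{|W|}$ queries of tolerance $\Omega(2^{-|W|})$.

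Suppose a product $F$ has $|\E[eF]|\ge\gamma/4$. Let $F_B(b,z)$ collect the factors of $F$ whose sets meet $B$. The other factors do not depend on $b$, so Cauchy--Schwarz gives
\[
\gamma^2/16\le\E_{z,u}\big(\E_b[eF_B]\big)^2=\E_{b'}\,\E_{b,z}\big[\rho_{b'}(b,z)\,F_B(b,z)\,F_B(b',z)\big].
\]
For fixed $b'$, the function $F_B(b,z)F_B(b',z)$ is a product. Hence $\|\rho_{b'}\|_\cS\ge\gamma^2/16$ for some $b'$.

We run Lemma~\ref{lem:finder} on the estimate of every $\rho_{b'}$, truncated to $[-1,1]$, and check each output against that estimate. For a suitable constant $\delta>0$, this has one of two results. Either we conclude that $\|e\|_\cS<\gamma/4$ and stop, or we obtain $b'$ and a product $G$ with
\[
\delta\le\E[\rho_{b'}G]=\E_{z,u}\big[e(b',z,u)\,\E_b[eG]\big]\le\big\|\E_b[eG]\big\|_2.
\]
In the second case we append $G$ to the list. The function $G\cdot\E_b[(g-\bar g)G]$ is the orthogonal projection of $g-\bar g$ onto a subspace of the range of the new conditional expectation. So $\|\bar g\|_2^2$ grows by at least $4\delta^2$. The loop therefore stops with $r=O(1)$.

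\emph{Step 2: remove the block.} Assume $\|g\|_\cS\ge\gamma$. When the loop stops, some product $F$ has $|\E[\bar gF]|\ge\gamma/2$. Let $C$ range over the at most $2^r$ level sets of $(G_1,\dots,G_r)$, and put $\pi_C=\E_b\mathbf 1_C$. Then
\[
\E[\bar gF]=\sum_C\E_{z,u}\Big[\frac{\E_b[g\mathbf 1_C]\;\E_b[F\mathbf 1_C]}{\pi_C}\Big],
\]
where the fraction is $0$ when $\pi_C=0$. So the term for some $C$ has absolute value at least $2^{-r-1}\gamma$.

In that term, replace $1/\pi_C$ by $\sum_{0\le i<H}(1-\pi_C)^i$, where $H=\lceil2^{r+2}/\gamma\rceil$. The fraction changes by at most $\pi_C(1-\pi_C)^H\le1/H$. The indicator $\mathbf 1_C=\prod_i(1\pm G_i)/2$ is an average of the products $\pm G_I$, where $G_I=\prod_{i\in I}G_i$ for $I\subseteq[r]$. Hence $\E_b[F\mathbf 1_C]$ and $(1-\pi_C)/2$ lie in $\mathcal K$, and
\[
2^{-r-2}\gamma\le2^H\big\|\E_b[g\mathbf 1_C]\big\|_\cS\le2^H\max_I\big\|\E_b[gG_I]\big\|_\cS.
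\]

Each $\E_b[gG_I]$ is available on $V\setminus B$, and one of them has norm at least a positive constant. Apply the induction hypothesis to each of them. For every product $G'$ returned for $I$, output $G_IG'$. Since $\E[gG_IG']=\E[\E_b[gG_I]\,G']$, one of the outputs has constant correlation with $g$.
\end{proof}

\subsection{Overall correctness and complexity}

We finish with distribution-specific agnostic boosting, following~\cite{KK09,Fel10}.

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
Let $y=(-1)^f$ and $\gamma=\eps/4$. Take $\gamma'$ from Lemma~\ref{lem:weak}, and let $\lambda=\min\{\gamma,\gamma'\}/2$. Write $\tilde r$ for the truncation of a real number $r$ to $[-1,1]$, and set $\sign(0)=1$.

We maintain a real function $p$, initially $0$, and let $g=(y-\tilde p)/2$. This function is available through the map $\ket{x,b}\mapsto\frac12\big((-1)^b-\tilde p(x)\big)\ket x$, which has norm at most $1$.

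In each round, run Lemma~\ref{lem:weak} on $g$. The candidates are the listed products, their negations and $-\sign(\tilde p)$. Estimate $\E[gG]$ to within $\lambda/2$ for each candidate $G$, using a diagonal observable. If some estimate is at least $3\lambda/2$, replace $p$ by $p+\lambda G$. Otherwise stop, and output the $h$ with $(-1)^h=\sign(\tilde p)$.

\emph{Number of rounds.} The potential
\[
\Psi=\E_x\int_{y(x)p(x)}^\infty(1-\tilde r)\,dr
\]
is nonnegative and starts at $1/2$. The integrand is $1$-Lipschitz, so an update changes $\Psi$ by at most $-2\lambda\E[gG]+\lambda^2/2\le-\lambda^2$. There are therefore $O(1)$ rounds. We choose the confidence in Lemma~\ref{lem:weak} so that all calls succeed with probability at least $0.9$.

\emph{Correctness.} At the end, $\|g\|_\cS<\gamma$ and $\E[g\sign(\tilde p)]>-\gamma$. For $d\in\DNF[\cS]$ we have $(-1)^d=2F-1$ with $F\in\mathcal K$, so $\E[g(-1)^d]\le3\gamma$. Hence
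\[
\cor(f,d)\le\E|\tilde p|+6\gamma\le\cor(f,h)+8\gamma.
\]
Equivalently, $\Pr[h\ne f]\le\Pr[d\ne f]+\eps$.

\emph{Running time.} Every operator $\Lambda$ that occurs is a composition of $O(1)$ contractions. Each contraction applies $\bra+$ to some qubits, or acts on at most $w\sqrt k$ qubits, or acts on the label qubit under the control of $O(1)$ table lookups. So each query can be estimated from copies of $\ket{\psi_f}$, with the required tolerance and confidence, in time $\poly(n)\,2^{O(w\sqrt k)}$.
\end{proof}

\begin{thebibliography}{BFJKMR94}\small

\bibitem[AAGW26]{AAGW26} O. Alrabiah, S. Arunachalam, S. Grewal, J. Wright. No low-degree tests for quantum states. arXiv:2608.00265.

\bibitem[ACHPS18]{ACHPS18} E. Aigner-Horev, D. Conlon, H. H\`an, Y. Person, M. Schacht. Quasirandomness in hypergraphs. \emph{Electron. J. Combin.}, 2018.

\bibitem[ADGO25]{ADGO25} S. Arunachalam, A. Dutt, A. Gheorghiu, M. de Oliveira. Learning depth-3 circuits via quantum agnostic boosting. arXiv:2509.14461.

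\bibitem[AGS21]{AGS21} S. Arunachalam, A. B. Grilo, A. Sundaram. Quantum hardness of learning shallow classical circuits. \emph{SIAM J. Comput.}, 2021.

\bibitem[AGY20]{AGY20} S. Arunachalam, A. B. Grilo, H. Yuen. Quantum statistical query learning. arXiv:2002.08240.

\bibitem[AHS23]{AHS23} S. Arunachalam, V. Havl\'i\v{c}ek, L. Schatzki. On the role of entanglement and statistics in learning. arXiv:2306.03161.

\bibitem[BFJKMR94]{BFJKMR94} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.

\bibitem[BJ95]{BJ95} N. Bshouty, J. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{COLT}, 1995.

\bibitem[BNS92]{BNS92} L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. Syst. Sci.}, 1992.

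\bibitem[CGHQ25]{CGHQ25} S. Chen, W. Gong, J. Haferkamp, Y. Quek. Information-computation gaps in quantum learning via low-degree likelihood. Preprint, 2025.

\bibitem[CSBH25]{CSBH25} L. Cui, T. Schuster, F. Brand\~ao, H.-Y. Huang. Unitary designs in nearly optimal depth. Preprint, 2025.

\bibitem[DETT10]{DETT10} A. De, O. Etesami, L. Trevisan, M. Tulsiani. Improved pseudorandom generators for depth 2 circuits. \emph{RANDOM}, 2010.

\bibitem[DV21]{DV21} A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.

\bibitem[Fel10]{Fel10} V. Feldman. Distribution-specific agnostic boosting. \emph{ICS}, 2010.

\bibitem[FK99]{FK99} A. Frieze, R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.

\bibitem[Ghe27]{Ghe27} A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

\bibitem[HLW06]{HLW06} S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 2006.

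\bibitem[Kea98]{Kea98} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.

\bibitem[KK09]{KK09} A. Kalai, V. Kanade. Potential-based agnostic boosting. \emph{NIPS}, 2009.

\bibitem[Mon17]{Mon17} A. Montanaro. Learning stabilizer states by Bell sampling. Preprint, 2017.

\bibitem[Nie23]{Nie23} A. Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. Preprint, 2023.

\bibitem[SHH25]{SHH25} T. Schuster, J. Haferkamp, H.-Y. Huang. Random unitaries in extremely low depth. \emph{Science}, 2025.

\bibitem[Sie04]{Sie04} A. Siegel. On universal classes of extremely random constant-time hash functions. \emph{SIAM J. Comput.}, 2004.

\bibitem[SS96]{SS96} M. Sipser, D. Spielman. Expander codes. \emph{IEEE Trans. Inf. Theory}, 1996.

\bibitem[Tao12]{Tao12} T. Tao. \emph{Topics in Random Matrix Theory}. American Mathematical Society, 2012.

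\bibitem[Val77]{Val77} L. Valiant. Graph-theoretic arguments in low-level complexity. \emph{MFCS}, 1977.

\end{thebibliography}

\end{document}
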